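# The Wisdom of a Long-Lived Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract**

Short-lived agents who learn from one another's outcomes choose efficiently when the information structure is symmetric (Fershtman, 2026). This paper asks how far the assumption of short lives can be relaxed. Selfish players move one at a time, in a known finite order, and face a symmetric structure with finitely many actions and outcomes and full support. If no player's waiting time between turns ever shrinks, every subgame perfect equilibrium is myopic and efficient. For *every* other order, there is a symmetric structure with three outcomes and a suitable number of actions, and a prior, under which every equilibrium of the undiscounted game is inefficient. For suitable orders, two actions with three outcomes, or three actions with two outcomes, are enough for failure. Whether two actions with two outcomes are enough is left open.

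Keywords: Observational learning; strategic experimentation; myopic policies; turn-taking.

## 1 Introduction

Several technologies are available, and exactly one suits the unknown state. Every choice and outcome is public. When the technologies are symmetric, a planner does best by always using the one most likely to be suitable. Agents who live for one period do the same. A long-lived agent cares about some future periods but not others, so she seems to lie between these two cases. Must she also choose efficiently?

An example shows that she need not. There are three technologies, with the following outcome probabilities.

| | failure (payoff 0) | partial success (payoff 1) | breakthrough (payoff 2) |
|---|---|---|---|
| suitable technology | 0.878 | 0.101 | 0.021 |
| unsuitable technology | 0.899 | 0.100 | 0.001 |

The prior probabilities of being suitable are proportional to $(1001,1001,1000)$, so technology 3 is slightly behind. There are four periods. Ann chooses in periods 1, 3 and 4, and Bob chooses in period 2. Each maximizes the expected sum of his or her own payoffs.

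From period 2 on, both play myopically. Suppose Ann opens with technology 3 instead of a leader. Taking her immediate loss as the unit, the expected payoffs of the four periods change by approximately
$$-1,\qquad -0.122,\qquad +0.775,\qquad +0.236 .$$
Ann gains $0.011$ and Bob loses $0.122$. Every equilibrium therefore opens with technology 3 and is inefficient.

Technology 3 serves as a decoy. If it fails, Ann has mostly just changed the order in which the technologies are tried. If it partly succeeds, it becomes the favorite and Bob spends his turn on it. He will probably fail, which leaves both of the original leaders untried for Ann's last two turns.

The inefficiency disappears if four different agents move, if Ann moves four times, or if Ann and Bob alternate. What matters in the example is that Ann first waits two periods for her turn and then waits only one.

This paper shows that a shrinking wait is the only possible source of inefficiency under symmetry. Call a turn order *non-accelerating* if each player's successive waiting times are nondecreasing. Theorem 1 shows that under such an order, every equilibrium is myopic and efficient, for every finite full-support symmetric structure and all discount factors. It covers any number of players moving in rotation, and any order in which nobody moves more than twice.

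Theorem 2 shows that no further order can be added to this list. For each remaining order, it constructs a symmetric structure and a prior under which every equilibrium of the undiscounted game is inefficient. The construction uses three outcomes and at least three actions. Proposition 1 shows that, for suitable orders, either number can be reduced to two.

Both theorems follow from one formula. Let $W(n)$ be the weight that the current mover places on the next $n$ periods, starting with the present one. If later play is myopic, her loss from a non-myopic action is her immediate loss multiplied by
$$\mathbb E\,[\,W(T)+W(T')-W(T+T')\,],$$
where the random times $T$ and $T'$ do not depend on $W$. Under a non-accelerating order, $W$ is subadditive. Under any other order, the two times can be steered onto a violation of subadditivity.

Section 2 sets out the model and Section 3 states the results. Section 4 interprets them for platforms that share data, and Section 5 discusses extensions. The proofs are in the Appendix.

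### 1.1 Related literature

Fershtman (2026) studies two states, two actions and two outcomes. He shows that short-lived agents are efficient for all priors and horizons exactly when the structure is symmetric or has *competing actions*, meaning that the two success probabilities sum to one in each state.

The planner's problem has an older history in statistics. Following Bradt, Johnson and Karlin (1956), Feldman (1962) proved that the myopic policy is optimal for two symmetric actions, and Rodman (1978) extended this to many actions. Kelley (1974) gave necessary and sufficient conditions for myopic optimality in the two-state Bernoulli problem. Keener (1985) expressed the infinite-horizon solution through ladder variables. Chen, Lin and Zhang (2022) allow nonlinear utility of the total payoff. These papers have a single decision maker, and the one-player case of Theorem 1 is essentially the Feldman–Rodman theorem.

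With several long-lived players, the usual finding is free-riding (Bolton and Harris, 1999; Keller, Rady and Cripps, 2005). Efficient equilibria exist for some parameters under negative correlation (Klein and Rady, 2011) or with non-Markov strategies (Hörner, Klein and Rady, 2022). Banihashem, Collina and Slivkins (2026) find learning failures when each agent controls a short episode. I know of no earlier characterization of efficiency in terms of the order of moves.

The proof uses two classical tools. One is the value formula for index policies of Whittle (1980), derived here by the prevailing-charge argument of Weber (1992). The other is the splitting of a random walk at its minimum (Feller, 1971, Chapter XII). Whittle's formula concerns geometric discounting. The additional step here turns it into a formula for arbitrary weights.

## 2 A Model

There are $m\ge2$ actions and $m$ states, both labeled $1,\dots,m$. Outcomes lie in a finite set $\Theta$, and outcome $\theta$ pays $r(\theta)$. A *symmetric information structure* specifies two full-support distributions $q^+$ and $q^-$ on $\Theta$ with
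$$\Delta=\sum_\theta r(\theta)\big(q^+(\theta)-q^-(\theta)\big)>0 .$$
In state $\omega$, action $\omega$ generates outcomes from $q^+$, and every other action generates them from $q^-$. Draws are conditionally independent. The common prior has full support. With $m=2$ and $\Theta=\{0,1\}$, these are the interior, nontrivial symmetric structures of Fershtman (2026).

There are $N$ periods. A commonly known *turn order* assigns each period to one player. That player observes all past actions and outcomes, chooses an action, and receives its payoff. Each player maximizes the expected discounted sum of her own payoffs. Discount factors lie in $(0,1]$ and may differ across players.

Beliefs are common at every history, so this is a finite game of perfect information with chance moves. *Equilibrium* means subgame perfect equilibrium. A strategy profile is *efficient* if it maximizes the expected sum of all $N$ payoffs.

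At belief $p$, the expected payoff of action $\sigma$ is a constant plus $\Delta p_\sigma$. An action is therefore called *myopic* if it maximizes $p_\sigma$. A profile is myopic if it uses only myopic actions at every history.

## 3 Main results

**Definition 1 (Non-accelerating orders).** A turn order is *non-accelerating* if any three successive turns $i<i'<i''$ of the same player satisfy $i'-i\le i''-i'$.

### 3.1 Sufficiency

**Theorem 1 (Sufficiency).** *Suppose the turn order is non-accelerating. For every symmetric information structure, every prior and all discount factors, the equilibria are exactly the myopic profiles, and they are efficient.*

The myopic action need not help each later period, as the opening example shows. We therefore need to know how its effects are distributed over time.

**The advantage of the myopic action**

Fix a belief $p$ and a non-myopic action $\sigma$, and call the current period date $0$. Let $U_n$ be the probability that the action at date $n$ matches the state under myopic play. Let $U_n^\sigma$ be the same probability when $\sigma$ is chosen at date $0$ and later play is myopic. By symmetry, neither depends on how ties are broken. Put
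$$D_n=U_n-U_n^\sigma,\qquad\text{so that}\qquad D_0=\max_kp_k-p_\sigma>0 .$$

For summable weights $w_n\ge0$, the *advantage* of the myopic action is $\phi^w=\sum_nw_nD_n$. A mover with discount factor $\delta$ has $w_n=\delta^n$ if date $n$ is one of her turns, and $w_n=0$ otherwise. Define
$$W(s)=\sum_{n<s}w_n,\qquad \Psi(s,s')=W(s)+W(s')-W(s+s'),$$
where the arguments may be infinite.

**Lemma 1 (Representation of the advantage).** *There are random variables $T\in\{1,2,\dots\}$ and $T'\in\{1,2,\dots,\infty\}$, whose joint law depends only on the structure, $p$ and $\sigma$, such that*
$$D_n=D_0\big[\Pr(T'>n)-\Pr(T\le n<T+T')\big]. \tag{1}$$
*Consequently $\phi^w=D_0\,\mathbb E\,\Psi(T,T')$. Moreover, $\Pr(T'>n)>0$ for every $n$.*

Loosely, $T$ is the time needed to work through the actions that are ahead of $\sigma$, and $T'$ is the time for which $\sigma$ stays in use once tried.

**Lemma 2 (Subadditivity).** *If the mover's waiting times from the current turn onward are nondecreasing, then $\Psi\ge0$.*

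The two lemmas make the advantage nonnegative. It is strictly positive because $T'$ may outlast the game. Theorem 1 then follows by backward induction.

In particular, the characterization for short-lived agents carries over to long-lived players in rotation.

**Corollary 1 (Rotation in the binary model).** *Consider two states, two actions and binary outcomes. Suppose that all success probabilities lie in $(0,1)$ and that each action is strictly better in its own state. Let three or more players move in rotation for $N\ge3$ periods. Every equilibrium chooses a socially optimal action at every history, for every prior, if and only if the structure is symmetric or has competing actions.*

### 3.2 Necessity

**Theorem 2 (Necessity).** *Fix any turn order that is not non-accelerating, and suppose the players do not discount. There are a number of actions $m\ge3$, a symmetric information structure with three outcomes, and a prior, such that every equilibrium is inefficient.*

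**Corollary 2 (Characterization).** *For players who do not discount, the following properties of a turn order are equivalent.*

1. *It is non-accelerating.*
2. *For every symmetric structure and prior, every equilibrium is efficient.*
3. *For every symmetric structure and prior, some equilibrium is efficient.*

Thus two turns per player never cause inefficiency, while three turns for a single player can.

The construction uses beliefs close to a tie, where $T$ and $T'$ have a simple description. Let $L(\theta)=q^+(\theta)/q^-(\theta)$, and let $Y_j=L(\theta_1)\cdots L(\theta_j)$ with $Y_0=1$. Write $P_+$ and $P_-$ for the laws under which the $\theta_i$ are i.i.d. from $q^+$ and $q^-$, respectively. Define
$$\tau=\min\{j\ge1:Y_j<1\},\qquad \tau'=\min\{j\ge1:Y_j\le1\}.$$

**Lemma 3 (Near ties).** *Choose $\lambda>1$ so that no product of at most $N$ likelihood ratios lies in $(1/\lambda,\lambda)\setminus\{1\}$. Let $p$ be proportional to $(\lambda,\dots,\lambda,1)$, and let $\sigma=m$. For $n<N$, formula (1) holds with $T$ and $T'$ independent, where $T$ is a sum of $m-1$ independent copies of $\tau$ under $P_-$, and $T'$ is distributed as $\tau'$ under $P_+$.*

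Suppose a player waits $t$ periods and then $d<t$ periods. Take $t$ leading actions and one decoy. Make failures common, and make one partial success take exactly $d$ failures to undo. If partial successes have a small probability $\varepsilon$, then to first order $(T,T')$ takes only three values:
$$(t,1),\qquad (t+d,1),\qquad (t,d+1).$$
The player's $\Psi$ is $0$ at the first two and $-1$ at the third. She therefore prefers the decoy.

The number of actions in this construction depends on the order. If we may choose the order, smaller structures suffice.

**Proposition 1 (Small structures).**

1. *For every $K>0$, there is an undiscounted two-player game with a symmetric structure, two actions and three outcomes, in which every equilibrium is inefficient. The first mover's net gain from the non-myopic action exceeds $K$ times its immediate cost.*
2. *There is a two-player game with a symmetric structure, three actions, two outcomes and a common discount factor, in which every equilibrium is inefficient.*

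## 4 Platforms that share data

Fershtman (2026) observes that under symmetry, a platform maximizing its users' total success never gives a user an inferior recommendation. Now let several platforms serve different users and pool their outcome data. Each platform is a long-lived player, and the users' arrival schedule is the turn order.

If users are assigned to platforms in rotation, Theorem 1 preserves the conclusion. A platform that expects its users to arrive more frequently may behave differently. By Theorem 2, it may recommend an inferior action to a current user, although a single platform serving everyone would never do so. Its own later users gain, but total welfare falls.

## 5 Concluding remarks and extensions

Sufficiency uses the turn order only through the subadditivity of $W$, which gives two extensions.

First, with an infinite non-accelerating order and discount factors below one, the weights remain summable. Myopic play is then an equilibrium by the one-shot deviation principle. Uniqueness is not claimed in this case.

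Second, Theorem 1 holds when the movers follow an exogenous time-homogeneous Markov chain on the set of players, revealed period by period. Here $W(s)$ is the mover's expected discounted number of turns before date $s$. Applying the strong Markov property at her first turn from date $s$ onward gives $W(s+s')-W(s)\le W(s')$.

Two questions remain open. I do not know whether some accelerating order can produce inefficiency with two symmetric actions *and* two outcomes. Also, the welfare losses in the examples are small, and I have not determined the largest possible loss.

## A Appendix

**Proof of Lemma 1.**

*Step 1: Indices.* Give action $k$ the initial *index* $x_k=p_k$, and multiply this index by $L(\theta)$ whenever action $k$ produces outcome $\theta$. Let $P_-$ also denote the law under which every action draws from $q^-$. Under any strategy profile, the joint probability of a history $h$ and state $k$ is $P_-(h)x_k(h)$. Hence the posterior is proportional to the index vector. Also, the probability of matching the state at date $n$ is the $P_-$-expectation of the index of the action chosen at that date.

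Under myopic play, this expectation is a function $U_n(x)$ that is symmetric in the coordinates, homogeneous of degree one, and independent of tie-breaking. This follows by induction on $n$, because two tied actions are exchanged by a permutation that fixes $x$. We may therefore work with arbitrary positive index vectors, and we let play continue forever.

Fix $z\in(0,1)$. Since $U_n(x)\le\sum_kx_k$, the series $V(x)=\sum_nz^nU_n(x)$ converges. Put
$$u_\pm=\sum_{j\ge0}z^jP_\pm(\tau>j),\qquad c=u_+/u_- .$$

*Step 2: The myopic value.* Draw in advance an independent copy $Y^k$ of $Y$ for each action, under $P_-$. For $\ell>0$, let
$$\tau_k(\ell)=\min\{j\ge0:x_kY^k_j<\ell\}.$$
These times are almost surely finite because $\mathbb E_-\log L<0$.

Organize play into runs. A run selects an action with the largest index, say $y$, and uses it until its index falls strictly below $y$. This policy is myopic. Let $\Gamma_n$ be the starting index of the run in progress at date $n$.

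Consider a run that starts at date $s$ with index $y$. Conditional on the past, its expected discounted sum of chosen indices is
$$z^sy\sum_jz^j\,\mathbb E_-[Y_j;\tau>j]=z^syu_+ .$$
Its expected discounted sum of $\Gamma_n$ is $z^syu_-$. Summing over runs gives $V(x)=c\,\mathbb E_-\sum_nz^n\Gamma_n$.

The sequence $\Gamma_n$ is nonincreasing. The runs that start at or above $\ell$ use each action exactly until its index first falls below $\ell$. Thus $\Gamma_n\ge\ell$ if and only if $n<\sum_k\tau_k(\ell)$. Integrating over $\ell$,
$$V(x)=\frac{c}{1-z}\int_0^\infty\Big(1-\prod_k\mathbb E_-z^{\tau_k(\ell)}\Big)d\ell. \tag{2}$$
This argument also applies when there is only one action.

*Step 3: One deviation.* By homogeneity, normalize $x_\sigma=1$, and write $\bar x=\max_kx_k>1$. Then $D_0=\bar x-1$. Define
$$T_\ell=\sum_{k\ne\sigma}\tau_k(\ell),\qquad \rho_\ell=\min\{j\ge1:Y^\sigma_j<\ell\},$$
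and let $F_\ell=\mathbb E_-z^{T_\ell}$ and $H_\ell=\mathbb E_-z^{\rho_\ell}$.

The time $\tau_\sigma(\ell)$ equals $\rho_\ell$ for $\ell\le1$ and equals $0$ for $\ell>1$. After one use of $\sigma$, the corresponding remaining time is $\rho_\ell-1$ for every $\ell$. With $V^\sigma=\sum_nz^nU_n^\sigma$, formula (2) gives
$$V=\frac c{1-z}\Big[\int_0^1(1-F_\ell H_\ell)\,d\ell+\int_1^\infty(1-F_\ell)\,d\ell\Big],$$
$$V^\sigma=1+\frac c{1-z}\int_0^\infty(z-F_\ell H_\ell)\,d\ell .$$
The integrals converge because $F_\ell=1$ and $H_\ell=z$ for large $\ell$. Subtracting,
$$V-V^\sigma=c-1+\frac c{1-z}\int_1^\infty(1-F_\ell-z+F_\ell H_\ell)\,d\ell. \tag{3}$$

If $\sigma$ were the only action, we would have $F_\ell\equiv1$ and $V=V^\sigma$. In that case (3) reads
$$0=c-1+\frac c{1-z}\int_1^\infty(H_\ell-z)\,d\ell .$$
Subtract this identity from (3), and use $F_\ell=1$ for $\ell>\bar x$:
$$\sum_nz^nD_n=\int_1^{\bar x}(1-F_\ell)\,\frac{c\,(1-H_\ell)}{1-z}\,d\ell. \tag{4}$$

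*Step 4: Absorbing $c$.* The factor $c$ depends on $z$. We show that the fraction in (4) is nevertheless the generating function of the tail probabilities of a random time.

For $j\ge1$, let $M_j=\min(Y_1,\dots,Y_j)$. Define the measure
$$\beta(A)=\sum_{k\ge1}z^kP_-\big(Y_k\in A,\ Y_k<Y_i\text{ for all }1\le i<k\big).$$
Split the path at the first time $k\ge1$ at which $M_j$ is attained. The later ratios $Y_{k+i}/Y_k$ must be at least $1$ for $i\le j-k$. This event is independent of the first $k$ draws and has probability $P_\pm(\tau>j-k)$. Since $Y_k$ is the likelihood ratio of the first $k$ draws,
$$\sum_{j\ge1}z^jP_-(M_j\in dy)=u_-\,\beta(dy),\qquad \sum_{j\ge1}z^jP_+(M_j\in dy)=u_+\,y\,\beta(dy). \tag{5}$$

For $j\ge1$, the events $\{\tau>j\}$ and $\{M_j\ge1\}$ coincide. Hence, for $\ell>1$,
$$\frac{1-H_\ell}{1-z}=1+\sum_{j\ge1}z^jP_-(M_j\ge\ell)=u_--\sum_{j\ge1}z^jP_-(1\le M_j<\ell).$$
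Multiplying by $c$ and using (5),
$$\frac{c\,(1-H_\ell)}{1-z}=u_+-\sum_{j\ge1}z^j\,\mathbb E_+\big[M_j^{-1};1\le M_j<\ell\big]=1+\sum_{j\ge1}z^j\,\mathbb E_+\gamma_\ell(M_j),$$
where
$$\gamma_\ell(y)=\begin{cases}0&\text{if } y<1,\\ 1-1/y&\text{if }1\le y<\ell,\\ 1&\text{if }y\ge\ell.\end{cases}$$
The function $\gamma_\ell$ is nondecreasing with values in $[0,1]$, and $M_j$ is nonincreasing in $j$. So there is a random variable $T'_\ell\in\{1,2,\dots,\infty\}$ with
$$\Pr(T'_\ell>j)=\mathbb E_+\gamma_\ell(M_j)\qquad(j\ge1). \tag{6}$$
Its law does not depend on $z$.

*Step 5: Conclusion.* Draw $\ell$ uniformly from $(1,\bar x)$. Given $\ell$, let $T$ and $T'$ be independent copies of $T_\ell$ and $T'_\ell$. We have $T\ge1$ because $\ell<\bar x$. Equation (4) becomes
$$\sum_nz^nD_n=D_0\,\mathbb E\Big[(1-z^T)\sum_{0\le j<T'}z^j\Big]. \tag{7}$$
Comparing coefficients gives (1). Summing (1) against $w_n$ gives $\phi^w=D_0\,\mathbb E\Psi(T,T')$.

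Finally, choose $\theta$ with $L(\theta)>1$. By (6), $\Pr(T'>n)\ge q^+(\theta)^n(1-1/L(\theta))>0$. ■

**Proof of Lemma 2.** Let $0=n_0<n_1<\cdots$ be the mover's remaining dates. Nondecreasing waiting times imply $n_{k+j}\ge n_k+n_j$. Suppose her dates in $[s,s+s')$ are $n_k,\dots,n_{k+J}$. For $0\le j\le J$, we have $n_j\le n_{k+j}-n_k<s'$ and $\delta^{n_{k+j}}\le\delta^{n_j}$. Summing over $j$ gives $W(s+s')-W(s)\le W(s')$. If she has no date in that interval, the inequality is immediate. ■

**Proof of Theorem 1.** Suppose play after period $i$ is myopic, and consider any history in period $i$. All myopic actions give the mover the same payoff. Her loss from a non-myopic action is a positive multiple of $\mathbb E\Psi(T,T')$.

By Lemma 2, $\Psi\ge0$. The event $T'>N$ has positive probability. On this event $W(T')=W(T+T')$, so $\Psi(T,T')=W(T)\ge1$. The loss is therefore strictly positive. Backward induction shows that every equilibrium is myopic. Conversely, every myopic profile is an equilibrium by the one-shot deviation principle.

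Now apply the same induction to a single player who takes all turns and does not discount. It shows that myopic continuation maximizes total payoff from every history, and that each non-myopic action is strictly suboptimal. Thus *a profile is efficient if and only if it uses only myopic actions at the histories it reaches with positive probability.* ■

**Proof of Corollary 1.** Symmetric structures are covered by Theorem 1. With competing actions, a success of one action carries the same information as a failure of the other. Both actions therefore induce the same distribution of posteriors. By backward induction, every mover and the planner choose myopically.

For any other structure, Theorem 2 and Lemma 5 of Fershtman (2026) state that the planner's belief threshold differs from the myopic threshold in some period of the three-period problem. Between the two thresholds, the myopic action is strictly suboptimal. Under rotation, the last three periods have distinct movers, so each of them plays myopically. Every interior belief arises in any given period for some prior and history. Hence, for some prior, every equilibrium chooses a socially suboptimal action at some history. ■

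**Proof of Lemma 3.** Use the construction in the proof of Lemma 1, with $\bar x=\lambda$. Fix $\ell\in(1,\lambda)$ and $1\le j\le N$. By the choice of $\lambda$, we have $\lambda Y_j<\ell$ if and only if $Y_j<1$. For the same reason, $\gamma_\ell(M_j)=\mathbf 1\{M_j>1\}$. Thus the conditional law of $(\min(T,N),\min(T',N))$ is the stated product law for every $\ell$. For $n<N$, formula (1) depends only on these truncated times. ■

**A family of three-outcome structures.** Let $\Theta=\{0,1,2\}$ and $r(\theta)=\theta$. Fix $\varepsilon,h>0$ with $\varepsilon(1+h)<1$. For small $\eta>0$, set
$$q^-=(1-\varepsilon-\eta^2,\ \varepsilon,\ \eta^2),\qquad q^+(0)=e^{-\eta}q^-(0),\qquad q^+(1)=e^{h\eta}\varepsilon. \tag{8}$$
The remaining probability is $q^+(2)=(1-\varepsilon-h\varepsilon)\eta+O(\eta^2)$, which exceeds $\eta^2$ for small $\eta$. So both distributions have full support and $\Delta>0$.

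As $\eta\to0$, both distributions converge to $(1-\varepsilon,\varepsilon,0)$. Until outcome $2$ occurs, $\eta^{-1}\log Y_j$ moves by steps of $-1$ and $+h$. Hence the laws of $\tau$ and $\tau'$ in Lemma 3, truncated at $N$, converge to those of the first passage times into $(-\infty,0)$ and $(-\infty,0]$ of a *limit walk*. This walk steps by $+h$ with probability $\varepsilon$ and by $-1$ otherwise.

**Proof of Theorem 2.** Let $i^*$ be the last period whose mover's next two waiting times, $t$ and then $d$, satisfy $t>d$. The order after $i^*$ is non-accelerating. By Theorem 1, every equilibrium is myopic after $i^*$.

Counting dates from $i^*$, this mover's first three turns are $0$, $t$ and $t+d$. Since $\Psi(s,1)=1-w_s$ and $d+1\le t$,
$$\Psi(t,1)=0,\qquad \Psi(t+d,1)=0,\qquad \Psi(t,d+1)=1+1-3=-1 .$$

Take $m=t+1$ and the structure (8) with $h=d-\tfrac12$. For the limit walk, either passage time equals $1$ with probability $1-\varepsilon$. It equals $d+1$ after one upward step followed by $d$ downward steps, which has probability $\varepsilon(1-\varepsilon)^d$. All other paths have total probability $O(\varepsilon^2)$.

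Lemma 3 involves $t+1$ independent passage times. Outside an event of probability $O(\varepsilon^2)$, the pair $(T,T')$ therefore takes one of the three values above. It takes the third with probability $\varepsilon+O(\varepsilon^2)$. Since $|\Psi|\le2N$,
$$\lim_{\eta\to0}\mathbb E\Psi(T,T')=-\varepsilon+O(\varepsilon^2).$$
Choose $\varepsilon$ small, then $\eta$ small, and then $\lambda$ as in Lemma 3. At the belief $p^*\propto(\lambda,\dots,\lambda,1)$, the mover in period $i^*$ strictly prefers action $m$ to every myopic action.

It remains to reach $p^*$. Let the prior be proportional to
$$\big(\lambda e^{(i^*-1)\eta},\lambda,\dots,\lambda,1\big),$$
and suppose some equilibrium is efficient. It must then be myopic on its path. As long as only failures have occurred, action $1$ is the unique myopic action in periods $1,\dots,i^*-1$. With positive probability all of these periods yield failures, and the belief in period $i^*$ is $p^*$. There the equilibrium action is not myopic, a contradiction. ■

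Corollary 2 follows from Theorems 1 and 2 and the existence of equilibrium in finite games.

**Proof of Proposition 1.**

*Part 1.* Choose $n$ with $(n+1)/e>K+2$, and put $\varepsilon=n/(n+1)$, so that $\varepsilon^n>1/e$. Choose $N>n+1$ with $N\varepsilon^{N-1}<1$. Bob moves in periods $2,\dots,n+1$, and Ann moves in all other periods. The order after period 1 is non-accelerating, so later equilibrium play is myopic.

Take $m=2$, the structure (8) with $h=1/N$, and the prior of Lemma 3. The condition $\varepsilon(1+h)<1$ holds because $N>n$. Within $N$ steps, the limit walk is positive until its first downward step and negative at that step. Thus, in the limit, $T$ and $T'$ are independent with $\Pr(T>j)=\Pr(T'>j)=\varepsilon^j$ for $j<N$.

Dividing (7) by $1-z$ and comparing coefficients gives, for $s<N$,
$$\frac1{D_0}\sum_{j\le s}D_j=\sum_{i+j=s}\Pr(T>i,\,T'>j)\ \longrightarrow\ (s+1)\varepsilon^s\qquad(\eta\to0).$$
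Ann's dates are $0$ and $n+1,\dots,N-1$. Hence
$$\phi^w/D_0\ \longrightarrow\ 1-(n+1)\varepsilon^n+N\varepsilon^{N-1}<-K .$$
For small $\eta$, every equilibrium opens with the non-myopic action, and Ann's gain is as stated.

*Part 2.* Take $m=3$, with success probabilities $a$ under $q^+$ and $b$ under $q^-$, where
$$0<b<\tfrac1{13}<a<1,\qquad a(1-a)^{12}=b(1-b)^{12}.$$
In suitable units, $\log Y_j$ moves by $+12$ after a success and by $-1$ after a failure. Let $T$ and $T'$ be as in Lemma 3.

Under $P_-$ the walk has negative drift, and it first becomes negative at exactly $-1$. So $\tau$ equals $1$ plus $13$ times the number of successes up to time $\tau$. By Wald's identity, this number has mean $b/(1-13b)$. Therefore $T=13J+2$ for an integer-valued $J$ with
$$\mathbb EJ=\frac{2b}{1-13b}.$$

The time $T'$ is $1$, a positive multiple of $13$, or infinite. On $\{1<\tau'<\infty\}$ we have $Y_{\tau'}=1$. This event thus has the same probability under $P_+$ as under $P_-$, namely $b$. The three cases therefore have probabilities $1-a$, $b$ and $a-b$.

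Give Ann all dates $n<N$ with $n\equiv0,1,2\pmod{13}$, except date $1$. Give Bob the other dates. For arguments below $N$, Ann's weights satisfy $W(13j+2)=3j+1$ for $j\ge0$ and $W(13j)=3j-1$ for $j\ge1$. Hence, as $N\to\infty$,
$$\Psi(T,T')\longrightarrow\begin{cases}0&\text{if }T'=1,\\ -1&\text{if }1<T'<\infty,\\ 3J+1&\text{if }T'=\infty.\end{cases}$$
Both $W(T)$ and $W(T+T')-W(T')$ lie in $[0,T]$, so $|\Psi(T,T')|\le T$. By dominated convergence and independence,
$$\mathbb E\Psi(T,T')\longrightarrow-b+(a-b)\Big(1+\frac{6b}{1-13b}\Big). \tag{9}$$

The function $s(1-s)^{12}$ has a nondegenerate maximum at $1/13$. As $b\uparrow1/13$, it follows that $(a-\frac1{13})/(\frac1{13}-b)\to1$, so $(a-b)/(1-13b)\to2/13$. The right side of (9) tends to $-\frac1{13}+\frac{12}{169}<0$.

Fix $b$ close to $1/13$, then $N$ large, and then the prior of Lemma 3. Without discounting, Ann's advantage in period 1 is negative.

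Now introduce a common discount factor $\delta$. For each history and each non-myopic action, the mover's advantage is a polynomial in $\delta$ with a positive constant term. There are finitely many such polynomials. Choose $\delta$ that is a root of none of them and is close enough to $1$ for Ann's initial advantage to stay negative.

Take a longest history at which some advantage is negative. At all longer histories every advantage is positive, so equilibrium play there is myopic. In the game that starts at the chosen history, every equilibrium therefore opens with a non-myopic action. This game is the required example. ■

**The opening example.** The likelihood ratios are $878/899$, $1.01$ and $21$. The condition of Lemma 3 holds with $N=4$ and $\lambda=1.001$. One failure outweighs two partial successes, and a breakthrough cannot be undone within the game. Hence
$$\Pr(T=2)=0.899^2,\qquad \Pr(T=3)=0.2\cdot0.899^2 .$$
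The probabilities $v_j=\Pr(T'>j)$ satisfy $v_0=1$ and $v_j=0.021+0.101\,v_{j-1}$ for $j=1,2,3$. By (1),
$$(D_1,D_2,D_3)/D_0=(0.122,\ -0.774879,\ -0.2358752).$$
Ann's advantage is $D_0+D_2+D_3=-0.0107542\,D_0<0$. The order after period 1 is non-accelerating, so later play is myopic by Theorem 1. ■
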